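\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\si}{\sigma}
\newcommand{\Si}{\Sigma}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1:}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Limited Independence and Random Energy Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jana and Rao derived the free energy of several random energy models
from an almost sure large deviation principle for independent
disorder. We determine how much independence is needed. For a
connected Bolthausen--Kistler model with $m$ interaction terms, whose
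rate functions are continuous and increase strictly to infinity on
both sides of zero, the principle holds for every $r$-wise independent
disorder if and only if $r\geq 2m$. The free energy may need less. For
strictly convex differentiable rate functions and any positive
weights, we find the exact order $\kappa$ which guarantees the lower
bound in the free energy formula at all temperatures. If one term
involves all the spins, as in the GREM, then $\kappa$ is the exact
order for the formula itself. For the Gaussian GREM with $n$ levels,
$\kappa$ takes every value from $n+1$ to $2n$. We also find the largest
ground state energy that $r$-wise independent disorder can have.
\end{abstract}

\section{Introduction}

The aim of this note is to find how far the independence assumption in
the theorems of Jana and Rao \cite{JR} can be weakened. They prove an
almost sure large deviation principle (LDP) for the empirical measure
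of the energies, and obtain the free energy from Varadhan's lemma.
Their proof uses two moments. So, if each configuration carries $m$
random variables, it needs only that any $2m$ variables be independent.

We show that for connected models no proof can do with fewer
(Theorem~\ref{ldp}). The free energy is more delicate. For strictly
convex differentiable rate functions, the lower bound in the formula
holds at all temperatures exactly from an order $\kappa\leq 2m$ on,
where $\kappa$ is read off from the constraints that are active at the
ground state. Below $\kappa$ the free energy may fail to exist. For the
GREM, and whenever one term involves all the spins, $\kappa$ is the
exact order for the whole formula (Theorem~\ref{free}). In the other
direction, Theorem~\ref{excess} gives the largest possible ground state
energy for every order of independence. Throughout, the number of
blocks is fixed and the rate functions satisfy condition (R) of
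section 3, which covers the Gaussian, exponential and Weibull cases.

The treatments of these models in \cite{BK,JR,J,KS} assume full
independence. The closest results on limited independence concern
random graphs and Boolean functions. Alon and Nussboim \cite{AN} give
an order of independence which preserves the threshold for containing
a fixed subgraph, and a smaller order at which copies can appear below
the threshold. Benjamini, Gurel-Gurevich and Peled \cite{BGP} show
that the threshold for disjoint tribes of size $m$ is preserved by
$2m$-wise independence, and that a constant multiple of $m$ is needed.
Sheshadri \cite[Theorem 13]{Sh} shows that $(2m-1)$-wise independent
fair bits can, with probability at least $1/2$, have a zero in each of
many disjoint blocks of size $m$; his example gives all blocks the same
parity. The example of section 2 is a biased form of this device. The
main work in section 3 is to make it apply when configurations share
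variables, and this is where the orders other than $2m$ come from.

We begin with the simplest models. The general statements are then
proved in the large deviation setting and applied to the free energy.
Large deviation terminology is that of \cite{DZ}.

\section{REM and the Two Level GREM}

A family of random variables is {\em $r$-wise independent} if any $r$
or fewer of them are independent. For the REM, the proof in \cite{JR}
uses only pairwise independence, and clearly fails if all the energies
are equal. So the first real question concerns two levels.

Write $\si=\si_1\si_2\in\{+1,-1\}^N$, where $\si_i$ has length $k(i,N)$
and $k(i,N)/N\to p_i>0$. Put $h_i=p_i\log2$. Let the variables
$\xi(\si_1)$ and $\xi(\si_1\si_2)$ be centered Gaussian with variance
$1/N$, and let $H_N(\si)=N(\xi(\si_1)+\xi(\si_1\si_2))$.

\begin{thm}\label{two}
For every $\ep>0$ these variables can be made $3$-wise independent in
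such a way that, almost surely,
$\limsup\frac1N\max_\si H_N(\si)\leq\sqrt{2h_1}+\sqrt{2h_2}+2\ep$.
\end{thm}

\begin{proof}
Start with independent variables. For each $\si_1$ consider the events
\[
\{\xi(\si_1)>\ep\},\qquad
\{\max_{\si_2}\xi(\si_1\si_2)>\sqrt{2h_2}+\ep\}.
\]
The larger of their probabilities, say $1/K$, is exponentially small.
Let $\chi(\si_1)$ and $\chi'(\si_1)$ be $(1_U-P(U))/(1-P(U))$, where $U$
is the first or the second event. These are centered and, for large
$N$, their product lies in $[-1/(K-1),1]$. Let
\begin{equation}\label{theta}
\theta=-1\ \mbox{ with probability }1-1/K,\qquad
\theta=K-1\ \mbox{ with probability }1/K,
\end{equation}
so that $E\theta=0$. Given $\theta$, change the law by the probability
density $\prod_{\si_1}(1+\theta\chi(\si_1)\chi'(\si_1))$.

Expand this product and average over $\theta$. The terms linear in
$\theta$ disappear. Each higher term has at least four centered factors
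depending on disjoint groups of variables, and so is orthogonal to
every bounded function of three variables. Hence the new law is
$3$-wise independent with the same marginals.

When $\theta=-1$, no $\si_1$ has both events. By the union bound and
Borel--Cantelli, almost surely eventually we have $\theta=-1$, all
$\xi(\si_1)\leq\sqrt{2h_1}+\ep$ and all
$\xi(\si_1\si_2)\leq\sqrt{2\log2}+\ep$. The bound follows, since
$\sqrt{2\log2}\leq\sqrt{2h_1}+\sqrt{2h_2}$.
\end{proof}

For independent variables and $p_2\leq1/2$ the limit is $2\sqrt{\log2}$.
Thus, for small $p_2$, $3$-wise independence allows the ground state
energy to drop by a factor close to $\sqrt2$.

\section{Bolthausen--Kistler Model (BKM)}

Let $I=\{1,\ldots,n\}$. Split the $N$ spins into blocks of sizes
$k(i,N)$, $i\in I$, with $k(i,N)/N\to p_i>0$. For $A\subseteq I$, let
$\Si_A$ be the set of configurations of the blocks in $A$, and let
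$h(A)=\sum_{i\in A}p_i\log2$. Then $|\Si_A|=e^{Nh(A)+o(N)}$. The
restriction of $\si$ to the blocks in $A$ is denoted by $\si(A)$.

Let $S$ be a family of $m$ non-empty subsets of $I$ which cover $I$.
Repetitions are allowed and counted. Put $S_A=\{s\in S:s\subseteq A\}$.
We call $S$ {\em connected} if for every $\emptyset\neq A\subsetneq I$
some $s\in S$ meets both $A$ and its complement. For $s\in S$, let
$\{\la_N^s\}$ be probabilities on $\mathbb R$ obeying LDP with a rate
function $\cI_s$. We always assume:
\begin{itemize}
\item[(R)] $\cI_s$ is finite and continuous, $\cI_s(0)=0$, and $\cI_s$
increases strictly to $\infty$ as one moves away from $0$ in either
direction.
\end{itemize}

A {\em site} is a pair $e=(s,\tau)$ with $s\in S$ and $\tau\in\Si_s$.
The sites of $\si\in\Si_A$ are the $(s,\si(s))$, $s\in S_A$. A
{\em disorder} gives, for each $N$, a variable $\xi_e$ with law
$\la_N^s$ at every site $e=(s,\tau)$. It is $r$-wise independent if it
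is so for each $N$; here $r\geq1$ is fixed. The joint law for different
$N$ will not matter. Our constructions are for large $N$, and for small
$N$ we take independent variables.

The {\em cost} of a site is $c_e=\cI_s(\max(\xi_e,0))$. By (R),
\[
P(c_e\geq w)=e^{-Nw+o(N)}\qquad(w\geq0).
\]
Write $c_s(\si)=c_{(s,\si(s))}$. Given $v\in[0,\infty)^S$, a site
$e=(s,\tau)$ is {\em $v$-high} if $c_e\geq v_s$, and a configuration is
$v$-high if all its sites are. For $u\in[0,\infty)^S$ and
$T\subseteq S$ put $u(T)=\sum_{s\in T}u_s$ and
$d_u(A)=h(A)-u(S_A)$. Let
\begin{align*}
\cP&=\{u\geq0:\ d_u(A)\geq0\mbox{ for all }A\subseteq I\},\\
\cP_r&=\{u\geq0:\ u(T)\leq h(\textstyle\bigcup T)\mbox{ for all }
T\subseteq S\mbox{ with }|T|\leq r\}.
\end{align*}
Then $\cP_r=\cP$ for $r\geq m$. Inequalities between vectors, strict or
not, are meant in every coordinate.

We need three lemmas. The first is the usual first moment bound.

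\begin{lem}\label{first}
Suppose that the law of the disorder is within total variation distance
summable in $N$ of a law $Q$ satisfying
\begin{equation}\label{orth}
Q(c_s(\si)\geq w_s\mbox{ for all }s\in T)\leq
\prod_{s\in T}P(c_s(\si)\geq w_s)
\end{equation}
for all $\si\in\Si_I$, $w\geq0$ and $|T|\leq r$. Then almost surely
$\max_{\si\in\Si_I}\mathrm{dist}(c(\si),\cP_r)\to0$.
\end{lem}

\begin{proof}
Let $|T|\leq r$ and let $w\geq0$ be rational with $w(T)>h(\bigcup T)$.
By the union bound over $\Si_{\bigcup T}$ and Borel--Cantelli, almost
surely eventually no $\si$ has $c_s(\si)\geq w_s$ for all $s\in T$.
This rules out every limit point in $[0,\infty]^S\setminus\cP_r$.
\end{proof}

To construct a disorder we fix $v>0$, put $\pi_s=P(c_s(\si)\geq v_s)$,
and specify only the law of the bits $b_e$ which tell whether $e$ is
$v$-high. Given the bits, the $\xi_e$ are drawn independently from
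$\la_N^s$ conditioned on the value of $b_e$. If the bits are $r$-wise
independent with means $\pi_s$, this produces an $r$-wise independent
disorder. The second lemma passes from approximate to exact
independence, in the spirit of \cite{AGM,OZ}.

\begin{lem}\label{correct}
For each $N$, take a probability space carrying independent bits $b_e$
with means $\pi_s$, a probability density $g$, and a variable $Y$ such
that $E[(g-1-Y)f]=0$ for every function $f$ of at most $r$ bits. Suppose
that for some $\gamma>0$ we have $\|Y\|_q=O(e^{-\gamma N})$ for every
fixed even $q$. Then for large $N$ there is a density $g'$, with
$E|g-g'|$ exponentially small, under which the bits are $r$-wise
independent with means $\pi_s$.
\end{lem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of the functions
of at most $r$ bits. The products of at most $r$ standardized bits form
an orthonormal basis of this span. Their number and their sup norms
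are $e^{O(N)}$. So there is a constant $C$ with
$\|\Pi X\|_\infty\leq e^{CN}\|X\|_1$ for all $X$.

Let $\delta=e^{-\gamma N/2}$ and $X=Y1_{\{|Y|>\delta\}}$. Then
$\|X\|_1\leq\delta^{1-q}\|Y\|_q^q=O(\delta^{1+q})$. Choosing $q$ large
gives $\|\Pi X\|_\infty\leq\delta$ for large $N$. Thus $Y'=Y-X+\Pi X$
satisfies $|Y'|\leq2\delta$ and $\Pi Y'=\Pi Y=\Pi g-1$. Put
\[
g'=\frac{g+2\delta-Y'}{1+2\delta}.
\]
Then $g'\geq g/(1+2\delta)$ and $\Pi g'=1$, which give both claims.
\end{proof}

Now fix $u\in\cP$ with $u>0$. Call $A$ {\em tight} if $d_u(A)=0$. For
tight $A$, let $A^-$ be the union of its tight proper subsets. Call $A$
{\em irreducible} if $A^-\neq A$. The third lemma is standard in the
theory of submodular functions \cite{F}.

\begin{lem}\label{lattice}
Unions and intersections of tight sets are tight. A member of $S$ which
is contained in a union of tight sets is contained in one of them. If
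$B$ is tight, then, as $A$ runs over the irreducible subsets of $B$, the
sets $A\setminus A^-$ partition $B$ and the families
$S_A\setminus S_{A^-}$ partition $S_B$.
\end{lem}

\begin{proof}
Since $u>0$, the first two claims follow from
\[
d_u(A)+d_u(B)=d_u(A\cup B)+d_u(A\cap B)
+u\big(S_{A\cup B}\setminus(S_A\cup S_B)\big).
\]
Consequently, for tight $A$, we have $i\in A\setminus A^-$ exactly when
$A$ is the smallest tight set containing $i$. Likewise
$s\in S_A\setminus S_{A^-}$ exactly when $A$ is the smallest tight set
containing $s$.
\end{proof}

When $I$ is tight, define
\begin{equation}\label{kappa}
\kappa(u)=\max\{\,2|S_A|-|S_{A^-}|:\ A\mbox{ irreducible}\,\}.
\end{equation}
This is the exact order of independence which forces the existence of
configurations with costs close to $u$.

\begin{thm}\label{main}
Let $u\in\cP$, $u>0$ and $d_u(I)=0$.

\noindent{\rm(a)} If $r\geq\kappa(u)$, then for every $r$-wise
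independent disorder and every $0<v<u$, almost surely
\[
\liminf\frac1N\log\#\{\si\in\Si_I:\ \si\mbox{ is $v$-high}\}\geq d_v(I).
\]
{\rm(b)} If $r<\kappa(u)$, there are $0<v<u$ and an $r$-wise
independent disorder such that, almost surely, eventually no
$\si\in\Si_I$ is $v$-high, and
$\max_\si\mathrm{dist}(c(\si),\cP)\to0$.
\end{thm}

\begin{proof}[Proof of (a)]
List the irreducible sets as $A_1,\ldots,A_l$ in order of size. Put
$B_j=A_j^-$, $C_j=A_j\setminus B_j$, $T_j=S_{A_j}\setminus S_{B_j}$ and
$\ell_j=|\Si_{C_j}|\prod_{s\in T_j}\pi_s$. For $\rho\in\Si_{B_j}$, let
$W_j(\rho)$ be the set of $\tau\in\Si_{C_j}$ for which $\rho\tau$ is
$v$-high. Call $\rho$ {\em $j$-bad} if it is $v$-high and
$|W_j(\rho)|<\ell_j/2$.

\step{1} {\em For some $\gamma>0$, almost surely eventually the number
of $j$-bad $\rho$ is at most
$e^{-\gamma N}\prod_{i:A_i\subseteq B_j}\ell_i$ for every $j$.}

Two extensions of $\rho$ involve at most $|S_{B_j}|+2|T_j|\leq r$ sites.
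So, given that $\rho$ is $v$-high, the first two moments of
$|W_j(\rho)|$ are those of the independent case. The mean is $\ell_j$.
Sorting pairs of extensions by the set $D$ of blocks on which they
agree, the variance is at most
\[
\ell_j^2\sum_{B_j\subsetneq D\subseteq A_j}
\exp\big\{-N\big[h(D\setminus B_j)-v(S_D\setminus S_{B_j})\big]+o(N)\big\}.
\]
Each square bracket is positive. This is clear if $S_D=S_{B_j}$.
Otherwise the bracket exceeds
$h(D\setminus B_j)-u(S_D\setminus S_{B_j})=d_u(D)\geq0$. By Chebyshev, a
$v$-high $\rho$ is $j$-bad with exponentially small conditional
probability. By Lemma~\ref{lattice}, the expected number of $v$-high
$\rho$ is $\prod_{i:A_i\subseteq B_j}\ell_i$. Apply Markov's inequality
and Borel--Cantelli.

\step{2} Fix a disorder for which the bounds of Step 1 hold, and build
$\si$ at random. At stage $j$ the part $\si(B_j)$ has been chosen and is
$v$-high, by Lemma~\ref{lattice}. Stop if it is $j$-bad. Otherwise
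choose $\si(C_j)$ uniformly from $W_j(\si(B_j))$.

Given the past, any prescribed choice at stage $i$ has probability at
most $2/\ell_i$. So the probability of reaching stage $j$ with a
prescribed $\si(B_j)$ is at most
$\prod_{i:A_i\subseteq B_j}(2/\ell_i)$. Hence we stop with probability
at most $l2^le^{-\gamma N}$, which is below $1/2$ for large $N$. Every
completed $\si$ is $v$-high and has probability at most
$\prod_j(2/\ell_j)$. Therefore the number of $v$-high configurations is
at least $2^{-l-1}\prod_j\ell_j=e^{Nd_v(I)+o(N)}$.
\end{proof}

\begin{proof}[Proof of (b)]
Choose an irreducible $A$ with $r<2|S_A|-|S_B|$, where $B=A^-$. A site
$(s,\tau)$ is {\em inner} if $s\in S_B$ and {\em outer} if
$s\in S_A\setminus S_B$. The latter family is not empty, since
$u(S_A\setminus S_B)=h(A\setminus B)>0$. Put $\alpha=2r+4mr+2$. Take
$\ep>0$ so small that $(\alpha+1)\ep<\min_su_s$, and
\begin{equation}\label{gap}
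2m(\alpha+1)\ep<d_u(D)\quad\mbox{for every $D$ which is not tight.}
\end{equation}
Let $v_s=u_s-\ep$, $K=e^{\ep N}$ and $L=e^{\alpha\ep N}$. Put $K_e=K$ at
outer sites and $K_e=L$ at inner sites. At these sites write
$b_e=\eta_e\zeta_e$, where $\eta_e$ and $\zeta_e$ are bits with means
$K_e\pi_s$ and $1/K_e$. To begin with, all these bits and the remaining
$b_e$ are independent. Call $\si\in\Si_A$ a {\em candidate} if
$\eta_e=1$ at all its sites.

\step{1} {\em Except with exponentially small probability, no two
candidates share an outer site.}

We have $E\eta_e=e^{-Nw_s+o(N)}$ with $u_s-(\alpha+1)\ep\leq w_s\leq u_s$.
If two distinct elements of $\Si_A$ share an outer site, they agree on
a set $D\subsetneq A$ which is not contained in $B$. Such a $D$ is not
tight. The expected number of pairs of candidates agreeing exactly on
$D$ is at most $\exp\{N(2d_w(A)-d_w(D))+o(N)\}$. Now
$d_w(A)\leq m(\alpha+1)\ep$ and $d_w(D)\geq d_u(D)$, so (\ref{gap})
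proves the claim.

Let $\cC$ be the set of candidates if no two of them share an outer
site, and let $\cC=\emptyset$ otherwise. It depends only on $\eta$.

\step{2} {\em The density.}

Put $\chi_e=(K_e\zeta_e-1)/(K_e-1)$. This is centered, and equals $1$
if $\zeta_e=1$ and $-1/(K_e-1)$ otherwise. For $V\subseteq\cC$, let
$\mathrm{in}(V)$ and $\mathrm{out}(V)$ be the sets of inner and outer
sites of the members of $V$, each site being counted once. Put
\[
R_V=\prod_{e\in\mathrm{in}(V)}\zeta_e,\qquad
\chi_V=\prod_{e\in\mathrm{in}(V)}\chi_e,\qquad
\phi_V=\prod_{e\in\mathrm{out}(V)}\chi_e,
\]
and write $R_\si,\phi_\si$ when $V=\{\si\}$. Then
$R_V=\prod_{\si\in V}R_\si$ and $\phi_V=\prod_{\si\in V}\phi_\si$. Let
$\cF$ be generated by all the underlying independent bits except the
outer $\zeta_e$. Given $\cF$, the $\phi_\si$ are independent and
centered, with values in $[-1/(K-1),1]$. So for both values of $\theta$
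in (\ref{theta}),
\[
g_\theta=\prod_{\si\in\cC}(1+\theta R_\si\phi_\si)
\]
is non-negative and $E[g_\theta\mid\cF]=1$. Averaging over $\theta$
gives the density
\[
g=\sum_{V\subseteq\cC}\vartheta_{|V|}R_V\phi_V,\qquad
\vartheta_j=E\theta^j .
\]
Here $\vartheta_1=0$, $|\vartheta_j|\leq K^j$ and $E|g-g_{-1}|\leq2/K$.
Define
\[
Y=\sum_{V\subseteq\cC,\ 2\leq|V|\leq r}
\vartheta_{|V|}(R_V-\chi_V)\phi_V .
\]

\step{3} {\em $g-1-Y$ is orthogonal to every function $f$ of at most
$r$ of the $b_e$.}

Condition on $\eta$. Then $f$ depends on at most $r$ of the $\zeta_e$,
and
\[
g-1-Y=\sum_{2\leq|V|\leq r}\vartheta_{|V|}\chi_V\phi_V
+\sum_{|V|>r}\vartheta_{|V|}R_V\phi_V .
\]
A term of the first sum has at least
$|S_B|+2|S_A\setminus S_B|>r$ distinct factors $\chi_e$. A term of the
second has at least $|V|>r$ distinct outer factors $\chi_e$. In either
case one of these is independent of $f$ and of the rest of the term.

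\step{4} {\em $\|Y\|_q=O(e^{-\ep N})$ for every even $q$.}

Bonami's inequality \cite{B} says that a polynomial of degree $r$ in
independent symmetric signs has $L^q$ norm at most $(q-1)^{r/2}$ times
its $L^2$ norm. Given $\cF$, we can realize $\phi_\si$ as the
conditional mean of a symmetric sign, independently for different
$\si$. So Jensen's inequality and Bonami's give
\[
E[Y^q\mid\cF]\leq(q-1)^{qr/2}
\Big(K^{2r}\sum_{2\leq|V|\leq r}(R_V-\chi_V)^2\Big)^{q/2}.
\]
If $R_V=1$ then $\chi_V=1$. If $R_V=0$ then $|\chi_V|\leq1/(L-1)$. Hence
$(R_V-\chi_V)^2\leq|\chi_V|/(L-1)$, and
\begin{equation}\label{Ybound}
\|Y\|_q^2\leq\frac{(q-1)^rK^{2r}}{L-1}\,\|W\|_{q/2},\qquad
W=\sum_{V\subseteq\cC,\ 2\leq|V|\leq r}|\chi_V|.
\end{equation}
At an outer site $E\eta_e=K\pi_s$, and at an inner site
$E\eta_e|\chi_e|=2\pi_s$. For large $N$ both are at most
$y_e=e^{-N(u_s-3\ep)}\leq1$. List each $V$ as an $r$-tuple, with
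repetitions, and use $|\chi_e|\leq1$. With $t=rq/2$ this gives
\[
EW^{q/2}\leq\sum_{\si^1,\ldots,\si^t\in\Si_A}\ \prod_e y_e,
\]
where $e$ runs over the distinct sites of $\si^1,\ldots,\si^t$.

Sum over $\si^t$ first, then over $\si^{t-1}$, and so on. Let $D$ be the
set of blocks in which $\si^j$ repeats a value of an earlier
configuration. For given $D$ there are at most
$t^n|\Si_{A\setminus D}|$ choices of $\si^j$, and its sites with
$s\notin S_D$ are new. Since $A$ is tight,
\[
h(A\setminus D)-u(S_A\setminus S_D)=-d_u(D)\leq0 .
\]
So each of the $t$ summations contributes at most
$e^{3m\ep N+o(N)}\leq e^{4m\ep N}$. Thus $\|W\|_{q/2}\leq e^{4mr\ep N}$
for large $N$. The claim follows from (\ref{Ybound}) and the choice of
$\alpha$.

\step{5} By Lemma~\ref{correct} there is an $r$-wise independent
disorder within exponentially small total variation distance of the
law $Q$ obtained from the density $g_{-1}$. Under $Q$ the law of $\eta$
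is unchanged, so Step 1 still holds. Outside its exceptional event, a
$v$-high $\si\in\Si_A$ would belong to $\cC$ and have
$R_\si\phi_\si=1$, which makes $g_{-1}=0$. By Borel--Cantelli, almost
surely eventually no element of $\Si_A$, and hence none of $\Si_I$, is
$v$-high.

It remains to check (\ref{orth}) for $Q$ and all $T\subseteq S$. If $U$
is a set of outer sites of $\si\in\cC$, then
$E[\phi_\si\prod_{e\in U}\zeta_e\mid\cF]\geq0$. So the factor
$1-R_\si\phi_\si$ does not increase the conditional mean of
$\prod_{e\in U}\zeta_e$. Multiplying over $\si\in\cC$, we get
\[
E\Big[g_{-1}\prod_{e\in U}b_e\Big]\leq E\prod_{e\in U}b_e
\quad\mbox{for every set $U$ of sites.}
\]
Given the bits, the probability of $\{c_e\geq w\}$ is an affine
function of $b_e$ with non-negative coefficients. Expanding the product
of these functions gives (\ref{orth}), and Lemma~\ref{first} completes
the proof.
\end{proof}

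We can now settle the LDP. Let $\mu_N$ be the law of
$(\xi_{(s,\si(s))}:s\in S)$ when the disorder is fixed and $\si$ is
uniform on $\Si_I$. The rate function of \cite{JR} is
\[
\cJ(x)=\sum_{s\in S}\cI_s(x_s)\ \mbox{ if }(\cI_s(x_s))_{s\in S}\in\cP,
\qquad\cJ(x)=\infty\ \mbox{ otherwise.}
\]

\begin{thm}\label{ldp}
Let $S$ be connected. Then $\{\mu_N\}$ almost surely obeys LDP with
rate function $\cJ$, for every $r$-wise independent disorder, if and
only if $r\geq2m$.
\end{thm}

\begin{proof}
Sufficiency is the argument of \cite{JR}, which we recall. By the union
bound the $\mu_N$ are eventually supported in a fixed compact set. For
a rational open box $\triangle=\prod\triangle_s$ put
$w_s=\inf_{\triangle_s}\cI_s$. If $w\notin\cP$, the union bound gives
$\mu_N(\triangle)=0$ eventually. If $\triangle$ meets $\{\cJ<\infty\}$,
then (R) gives $d_w(D)>0$ for all $D\neq\emptyset$. With $2m$-wise
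independence,
\[
\frac{\mathrm{Var}\,\mu_N(\triangle)}{(E\mu_N(\triangle))^2}
\leq\sum_{D\neq\emptyset}e^{-Nd_w(D)+o(N)},
\]
so $\frac1N\log\mu_N(\triangle)\to-w(S)$ almost surely. Boxes of these
two kinds form a base, and \cite[Theorem 4.1.11]{DZ} applies.

For necessity, let $m_i$ be the number of $s\in S$ containing $i$, and
put $u_s=\sum_{i\in s}h(\{i\})/m_i$. Then
\[
d_u(D)=\sum_{s\notin S_D}\ \sum_{i\in s\cap D}h(\{i\})/m_i .
\]
So $u\in\cP$, and by connectedness only $\emptyset$ and $I$ are tight.
Hence $\kappa(u)=2m$. For $r<2m$ take $v$ and the disorder from
Theorem~\ref{main}(b). The open set
$\{x>0:\cI_s(x_s)>v_s\mbox{ for all }s\}$ eventually has
$\mu_N$-measure zero. But it contains the point $x>0$ with
$\cI_s(x_s)=u_s$, where $\cJ$ is finite.
\end{proof}

\section{Free Energy of BKM and GREM}

Fix weights $a_s>0$ and put
\[
H_N(\si)=N\sum_{s\in S}a_s\xi_{(s,\si(s))},\qquad
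F_N(\beta)=\frac1N\log\sum_\si e^{\beta H_N(\si)}.
\]
The sign convention of \cite{JR} is obtained by replacing $\xi$ by
$-\xi$. Let $G_s$ be $a_s$ times the inverse of $\cI_s$ on $[0,\infty)$,
and let $G(u)=\sum_sG_s(u_s)$. Then $H_N(\si)\leq NG(c(\si))$. For
independent disorder, the free energy and the ground state energy are
\[
F(\beta)=\max_{u\in\cP}\{\beta G(u)+d_u(I)\},\qquad M=\max_{u\in\cP}G(u).
\]

In this section the $\cI_s$ are also strictly convex and
differentiable. Then the $G_s$ are strictly concave and increasing,
with $G_s'(0+)=\infty$. So the two problems have unique maximizers
$u^\beta$ (for $\beta>0$) and $u^*$, and both are strictly positive.
Every $s$ lies in a set tight for $u^*$, since otherwise $u^*_s$ could
be increased. Hence $I$ is tight for $u^*$. Put $\kappa=\kappa(u^*)$.

\begin{thm}\label{free}
Let the $\cI_s$ be strictly convex and differentiable.

\noindent{\rm(a)} If $r\geq\kappa$, then every $r$-wise independent
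disorder almost surely has $\liminf F_N(\beta)\geq F(\beta)$ for all
$\beta>0$. If also $r\geq m$, then almost surely
$F_N(\beta)\to F(\beta)$ for all $\beta>0$.

\noindent{\rm(b)} If $r<\kappa$, there is an $r$-wise independent
disorder for which almost surely $\limsup\frac1N\max H_N<M$, and
$\limsup F_N(\beta)<F(\beta)$ for all large $\beta$. There is another
for which almost surely $F_N(\beta)$ has no limit for all large $\beta$.

In particular, if $I\in S$, then the free energy formula holds at all
temperatures for every $r$-wise independent disorder if and only if
$r\geq\kappa$.
\end{thm}

\begin{proof}
{\bf Step 1:} {\em $u^\beta\leq u^*$.}

This is an exchange argument of the usual kind \cite{F}. Write
$w=u^\beta$ and suppose $w_s>u^*_s$. Let $A$ be the smallest
$u^*$-tight set containing $s$. Take any $t\in S_A$ with $w_t<u^*_t$.
Moving a little mass from $t$ to $s$ keeps $u^*$ in $\cP$. Hence
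\[
G_s'(w_s)<G_s'(u_s^*)\leq G_t'(u_t^*)<G_t'(w_t).
\]
Since $w$ is optimal, moving mass from $s$ to $t$ must take $w$ out of
$\cP$. So some $w$-tight set contains $t$ but not $s$. Let $D$ be the
union of these sets over all such $t$. By Lemma~\ref{lattice}, $D$ is
$w$-tight and $s\notin S_D$. Now
\[
w(S_A\setminus S_D)\leq h(A\cup D)-h(D)=h(A)-h(A\cap D)
\leq u^*(S_A\setminus S_D).
\]
This is impossible, as $w\geq u^*$ on $S_A\setminus S_D$ with strict
inequality at $s$.

\step{2} Let $r\geq\kappa$. A $v$-high $\si$ has $H_N(\si)\geq NG(v)$
when $v>0$. By Theorem~\ref{main}(a), almost surely
$\liminf F_N(\beta)\geq\beta G(v)+d_v(I)$ for all rational $0<v<u^*$ and
all $\beta>0$. By Step 1 we may let $v\to u^\beta$.

\step{3} Let $r\geq m$. By Markov's inequality and Borel--Cantelli,
almost surely for every rational $w\geq0$ there are at most
$e^{Nd_w(I)+o(N)}$ $w$-high configurations. Fix a rational $\delta>0$
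and round each coordinate of $c(\si)$ down to a multiple of $\delta$. By
Lemma~\ref{first}, eventually the result $w$ is one of the finitely
many grid points within sup distance $2\delta$ of $\cP$. So
$\limsup F_N(\beta)$ is at most the maximum of
$\beta\sum_sG_s(w_s+\delta)+d_w(I)$ over these points. Letting
$\delta\to0$ completes (a).

\step{4} Let $r<\kappa$, and take $v$ and the disorder from
Theorem~\ref{main}(b) with $u=u^*$. Almost surely, all limit points of
cost vectors lie in the compact set
$\{w\in\cP:w_s\leq v_s\mbox{ for some }s\}$. This set does not contain
$u^*$, so the maximum $M'$ of $G$ on it is less than $M$. Thus
$\limsup\frac1N\max H_N\leq M'$, and
\[
\limsup F_N(\beta)\leq\log2+\beta M'<\beta M\leq F(\beta)
\quad\mbox{for }\beta>\frac{\log2}{M-M'}.
\]
Using this disorder for odd $N$ and independent disorder for even $N$
destroys the limit.

Finally, if $I\in S$ then $I$ is irreducible by Lemma~\ref{lattice}, and
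$|S_{I^-}|<m$. Hence $\kappa>m$.
\end{proof}

For the GREM, $S$ consists of the sets $\{1,\ldots,j\}$, $1\leq j\leq n$,
and a non-empty tight set must be one of these. If the tight ones have
sizes $j_1<\cdots<j_l=n$, and $j_0=0$, then the exact order is
\[
\kappa=\max_{1\leq i\leq l}\,(2j_i-j_{i-1}).
\]

In the Gaussian case $\cI_s(x)=x^2/2$, the $j_i$ are the indices $j$ for
which the point $(p_1+\cdots+p_j,\ a_1^2+\cdots+a_j^2)$ lies on the least
concave majorant of these points and the origin. To see this, let
$\varsigma_j$ be the slope of the majorant over the $j$-th interval, and
put $u_j=a_j^2\log2/\varsigma_j$. This $u$ is in $\cP$ and is tight
exactly at those indices. The derivatives
$G_j'(u_j)=\sqrt{\varsigma_j/(2\log2)}$ are non-increasing in $j$ and drop
only after a tight index, so summation by parts shows that $u=u^*$.

If $a_j^2/p_j$ is non-increasing, then $\kappa=n+1$. If it is strictly
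increasing, then $\kappa=2n$. If the indices on the majorant are
$0,1,\ldots,t$ and $n$, with $t<n$, then $\kappa=2n-t$. So every value
from $n+1$ to $2n$ occurs.

\section{Disorder with Excess Energy}

With fewer than $m$ independent variables the upper bound can fail as
well. Here the extreme value can be found exactly. In the next theorem
only (R) is assumed. Put $M_r=\max_{u\in\cP_r}G(u)$.

\begin{thm}\label{excess}
Every $r$-wise independent disorder almost surely satisfies
$\limsup\frac1N\max H_N\leq M_r$. There is one for which almost surely
$\frac1N\max H_N\to M_r$.
\end{thm}

\begin{proof}
The first claim follows from Lemma~\ref{first}. For the second, fix
$v>0$ with $v(T)<h(\bigcup T)$ whenever $1\leq|T|\leq r$. Such $v$ are
dense in $\cP_r$.

\step{1} Start with independent bits and plant a $v$-high
configuration at a uniform position. The resulting density is
\[
g=2^{-N}\sum_\si\prod_{s\in S}\frac{b_{(s,\si(s))}}{\pi_s}
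=\sum_{T\subseteq S}Y_T,\qquad
Y_T=2^{-N}\sum_\si\prod_{s\in T}\Big(\frac{b_{(s,\si(s))}}{\pi_s}-1\Big).
\]
Let $Y=\sum_{1\leq|T|\leq r}Y_T$. Then $g-1-Y$ is orthogonal to every
function of at most $r$ bits.

\step{2} We bound the moments of $Y_T$ for $1\leq|T|\leq r$, as one does
for subgraph counts \cite{Ru}. By the choice of $v$, there is
$\gamma>0$ with $h(D)-v(T\cap S_D)\geq3\gamma$ for all such $T$ and all
$D\neq\emptyset$.

For even $q$, write $EY_T^q$ as an average over $\si^1,\ldots,\si^q$,
and consider only sites with $s\in T$. A term vanishes unless every
$\si^j$ shares a site with another one. In that case the configurations
can be reordered so that at least $q/2$ of them share a site with an
earlier one. Fixing the order and these positions costs a factor
depending only on $q$. Since $|E(b_e/\pi_s-1)^i|\leq2^i\pi_s^{1-i}$ for
$i\geq1$, a term is at most $2^{rq}$ times a product with one factor
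$1/\pi_s$ for each repeated use of a site.

Average over $\si^q,\ldots,\si^1$ in turn. Let $D$ be the set of blocks
in which $\si^j$ repeats an earlier value. The choices with
$D=\emptyset$ contribute at most $1$. The others contribute at most
\[
\sum_{D\neq\emptyset}\frac{q^n}{|\Si_D|}\prod_{s\in T\cap S_D}\pi_s^{-1}
\leq e^{-2\gamma N}
\]
for large $N$. At $q/2$ or more positions $D=\emptyset$ is excluded.
Hence $\|Y_T\|_q=O(e^{-\gamma N})$.

\step{3} By Lemma~\ref{correct}, there is an $r$-wise independent
disorder with $\max H_N\geq NG(v)$ except with exponentially small
probability. Now let $v$ depend on $N$, with $G(v)\to M_r$ so slowly
that the exceptional probability is eventually below $N^{-2}$. Apply
Borel--Cantelli.
\end{proof}

Together with Theorems~\ref{main}(a) and \ref{free}(b), this settles the
ground state for every $S$ when the rate functions are strictly convex
and differentiable: {\em $\frac1N\max H_N\to M$ almost surely, for every
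$r$-wise independent disorder, if and only if $r\geq\kappa$ and
$M_r=M$.}

As an example take the Gaussian triangle of \cite{BK}, where
$S=\{\{1,2\},\{1,3\},\{2,3\}\}$, with equal blocks and equal weights. By
symmetry and concavity, $M_1=\sqrt2\,M$, $M_2=\sqrt{3/2}\,M$ and $M_3=M$.
Only $\emptyset$ and $I$ are tight for $u^*$, so $\kappa=6$. Thus the
ground state energy can be too high exactly for $r\leq2$, and too low
exactly for $r\leq5$.

\section{Remarks}

\noindent 1. Since repetitions are allowed in $S$, the ordered
sequences of \cite[section 5]{JR} are covered. Their LDP for energies
and magnetizations projects onto the LDP for $\mu_N$. So, under (R), it
too can fail for $(2m-1)$-wise independent disorder.

\medskip\noindent 2. Theorems~\ref{main}, \ref{ldp} and \ref{excess} do
not use convexity. They apply to the heavy-tailed Weibull rate
functions $|x|^a/a$ with $0<a<1$.

\medskip\noindent 3. We have not determined the smallest ground state
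energy possible when $r<\kappa$, nor the exact order needed at a single
given temperature. For families with $\kappa<m$, which requires
$I\notin S$, Theorem~\ref{free} places the order needed for the full
free energy formula between $\kappa$ and $m$.

\end{document}
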